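\documentclass[a4paper,12pt,reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, mathtools}
\usepackage[margin=1.15in]{geometry}
\usepackage[colorlinks]{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\qede}{\hfill $\diamond$}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Success Rates and Non-Convex Douglas--Rachford]{Arbitrarily Small
Success Rates for the Douglas--Rachford Iteration with Three Lines}
\author{Claude}
\date{Autonomous unpublished manuscript}

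\begin{abstract}
Giladi and R\"uffer proved that the Douglas--Rachford iteration for a line
and a union of two lines converges globally, under a condition on the two
angles of intersection. They asked about periodic orbits and the success rate
at other angles. We show that no positive success rate can be guaranteed
uniformly in the angles. Place the two feasible points at $(\pm1/2,0)$, and
let the angles be small with $\theta_1\le\theta_2\le\theta_1+\theta_1^2/2$.
Then the iteration converges from only a fraction $O(\sqrt{\theta_1})$ of the
points in any disc about the origin whose radius is between $1$ and
$1/\theta_1$. For an explicit sequence of non-parallel lines the bound holds
for every radius at least $1$. Under the same condition on the angles, at
least a constant times $\theta_1^{-2}$ attracting periodic orbits coexist. The
main step is to show that some of these finite orbits act as barriers, which
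keep almost all other trajectories, in the above sense, away from the feasible
points forever.
\end{abstract}

\maketitle

\section{Introduction}

The Douglas--Rachford iteration~\cite{DR56,LM79} looks for a common point of
two closed sets by reflecting in each of them and averaging. For intersecting
convex sets in Euclidean space it always converges. For non-convex sets it
often works well in practice, and a failed run is commonly restarted from a
random point; see the survey~\cite{LS21}. It therefore matters how large the
set of good starting points is.

For finite unions of convex sets, Bauschke and Noll~\cite{BN14} prove local
convergence and give an example of a cycle. Global results have come from
Lyapunov functions, constructed in~\cite{Ben15} for a sphere and a line and
in~\cite{DT19} for certain graphs of functions. Giladi and
R\"uffer~\cite{GR19} consider a line $B$ and a union $A$ of two lines that
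meet $B$ in different points, at angles $\theta_1$ and $\theta_2$. By
combining two local Lyapunov functions they obtain global convergence when one
of the angles is a right angle or
\begin{equation}\label{eq:GR}
\Big(\log\big((1+\sin\theta_1)(1+\sin\theta_2)\big)\Big)^2
<\log(\cos^2\theta_1)\log(\cos^2\theta_2).
\end{equation}
For some other angles they find periodic orbits numerically. In
\cite[Section~6]{GR19} they raise the problem of estimating the regions of
attraction of these orbits, and with them the success rate of the algorithm.
Attracting periodic orbits of many periods are observed numerically for an
ellipse and a line in~\cite{BLSSS18}. For the infeasible problem of a
hyperplane and two points on opposite sides of it, cycling is characterized by
a rationality condition in~\cite{BDL19}.

In this paper we ask how much of the theorem of~\cite{GR19} can survive
without~\eqref{eq:GR}. One might hope that three lines always give convergence
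from a fixed share of the starting points. Failing that, one might hope for a
bounded number of attractors, so that a bounded number of local Lyapunov
functions would describe the dynamics. Both hopes are false.

Our main result is Theorem~\ref{thm:main}. For small angles with
$\theta_1\le\theta_2\le\theta_1+\theta_1^2/2$ it bounds the success rate by
$O(\sqrt{\theta_1})$ on discs of radius between $1$ and
$\theta_1/(2(\theta_2-\theta_1))$, centered midway between the feasible
points, which are at distance $1$. For
\[
\theta_1=\frac{\pi}{N},\qquad \theta_2=\frac{\pi}{N}+\frac{\pi}{N^4},
\]
with $N$ a large integer, the bound holds for all radii at least $1$. The
failure is not caused by a small number of attractors with the same simple
description as $A\cap B$. For these angles there is an attracting periodic
orbit for every reduced fraction in $]0,1[$ with denominator up to a constant
times $1/\theta_1$ (Corollary~\ref{cor:count}). Suitable fractions with
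denominator up to a constant times $1/\sqrt{\theta_1}$ give barriers that no
solution moving along the segment between the feasible points can cross
(Theorem~\ref{thm:barrier}). To our knowledge, neither a small success rate
nor an unbounded number of attractors has been established for this geometry.

The operator is a piecewise affine contraction of the plane, and several ideas
from the theory of such maps are in the background. Typical asymptotic
periodicity for a class of them is proved in~\cite{BD09}. Periodic orbits
whose itineraries are those of rational rotations are classical, for instance
in leaky $\Sigma\Delta$ modulation~\cite{FC91}. At small angles our map
resembles a weakly damped version of the sawtooth standard map~\cite{Ash97},
and weak damping of an area-preserving map is known to produce many
attractors~\cite{FGHY96}. We do not use results from these works. The new
ingredient is Lemma~\ref{lem:walk}, which controls solutions for all time
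without determining their limit sets.

Sections~\ref{sec:notation} and~\ref{sec:DR} fix the notation and describe the
iteration. Section~\ref{sec:main} constructs the periodic orbits, turns them
into barriers, and estimates the success rate. Open problems and conclusions
follow in Sections~\ref{sec:open} and~\ref{sec:concl}. The longer computations
are in Appendices~\ref{app:cycle}--\ref{app:far}.

\section{Notation}\label{sec:notation}

We identify $\R^2$ with $\C$ and write $z=x+iy$, $z_n=x_n+iy_n$. The distance
from $z$ to a set $S$ is $d(z,S)$. Throughout, $0<\theta_1\le\theta_2<\pi/2$
and
\[
\theta\coloneqq\theta_1,\qquad \eta\coloneqq\theta_2-\theta_1,\qquad
\bar\theta\coloneqq\tfrac12(\theta_1+\theta_2),\qquad
t_j\coloneqq\tan\theta_j .
\]
Unless stated otherwise, the constants in $O(\cdot)$ are absolute, and
``small'' means smaller than a suitable absolute constant. A non-zero vector
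\emph{points upward} if its argument lies in $[\pi/6,5\pi/6]$.

\section{The Douglas--Rachford Iteration for Three Lines}\label{sec:DR}

Let $B\coloneqq\R$, $p_1\coloneqq-1/2$, $p_2\coloneqq1/2$, and
\[
A_j\coloneqq p_j+e^{i\theta_j}\R,\qquad A\coloneqq A_1\cup A_2 .
\]
This is the setting of~\cite{GR19} for acute angles, except that we also allow
parallel lines. With $P_S$ the nearest point projection and
$R_S\coloneqq2P_S-\mathrm{Id}$, the Douglas--Rachford operator is
$T_{A,B}\coloneqq\frac12(\mathrm{Id}+R_BR_A)$. A \emph{solution} is a sequence
with $z_{n+1}\in T_{A,B}z_n$ for all $n\ge0$.

The operator for $A_j$ and $B$, which we call \emph{branch} $j$, is
\begin{equation}\label{eq:branch}
T_jz=p_j+\lambda_j(z-p_j),\qquad
\lambda_j\coloneqq\cos\theta_j\,e^{-i\theta_j}=\frac1{1+it_j};
\end{equation}
see \cite[Section~5]{BBNPW14} or \cite[Proposition~5.1]{GR19}. Let
$\ell_j(z)\coloneqq\Im\big(e^{-i\theta_j}(z-p_j)\big)$ be the signed distance
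to $A_j$. For $z^+=T_jz$, formula~\eqref{eq:branch} gives
\begin{equation}\label{eq:real}
x^+-x=t_jy^+,\qquad y^+-y=t_j(p_j-x^+),\qquad y^+=\cos\theta_j\,\ell_j(z).
\end{equation}
Since $T_2T_1z-T_1T_2z=(1-\lambda_1)(1-\lambda_2)$ and
$1-\lambda_j=it_j\lambda_j$, we also have
\begin{equation}\label{eq:comm}
T_2T_1z=T_1T_2(z-t_1t_2).
\end{equation}

Branch $j$ is \emph{admissible} at $z$ if $|\ell_j(z)|\le|\ell_{3-j}(z)|$. Let
$D_j$, $j=1,2$, be the open set where this inequality is strict, and $D_3$ the
set where both branches are admissible. Solutions are exactly the sequences
with $z_{n+1}=T_{j_n}z_n$, where $j_n$ is admissible at $z_n$. Put
$\ell\coloneqq\ell_1+\ell_2$ and $E\coloneqq2\cos(\eta/2)e^{-i\bar\theta}$.
Then
\begin{equation}\label{eq:ell}
\begin{aligned}
\ell(z)&=\Im(Ez)+\tfrac12(\sin\theta_2-\sin\theta_1),\\
\ell_2(z)-\ell_1(z)&=\tfrac12(\sin\theta_1+\sin\theta_2)
-2\sin(\eta/2)\Re(e^{-i\bar\theta}z).
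\end{aligned}
\end{equation}
As $\ell_2^2-\ell_1^2=(\ell_2-\ell_1)\ell$, wherever $\ell_2>\ell_1$ we have
\begin{equation}\label{eq:rule}
\text{branch 1 is admissible}\iff\ell\ge0,\qquad
\text{branch 2 is admissible}\iff\ell\le0 .
\end{equation}

A periodic orbit $\mathcal O$ that avoids $D_3$ is attracting. Indeed, if
$d(z,\mathcal O)$ is less than the distance from $\mathcal O$ to $D_3$, then
$z$ uses the same branch as a nearest point of $\mathcal O$. Hence
$V\coloneqq d(\cdot,\mathcal O)^2$ is a local Lyapunov function, with
$V(z^+)\le(\cos^2\theta_1)V(z)$. This applies in particular to $p_1$ and
$p_2$. They are the only possible limits of solutions, because
$|z-T_jz|=\sin\theta_j\,|z-p_j|$.

\begin{definition}[Success rate]
Let $W$ be the set of points from which at least one solution converges. The
\emph{success rate at radius $R$} is
\[
s(R)\coloneqq\frac{\operatorname{area}\{z\in W\colon|z|\le R\}}{\pi R^2}.
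\]
\end{definition}

The set $W$ is measurable. It is the union, over all finite sequences of
branches, of the closed sets on which the sequence is admissible and leads
into a small closed disc about $p_1$ or $p_2$. An upper bound for $s(R)$
applies to every rule for choosing a branch on $D_3$.

\section{Periodic Orbits as Obstacles to Convergence}\label{sec:main}

The following informal picture guides the proofs. For small angles a solution
makes half-turns about $p_1$ and $p_2$ alternately, until it lands on the
segment between them. There branch~1 moves it down and branch~2 moves it up,
and the frequency of branch~2 is close to $x+1/2$. To travel along the segment
the solution has to change this frequency. We will show that the frequency
cannot pass certain rational values.

\subsection{One Periodic Orbit for Each Fraction}

Let $q_1,q_2\ge1$ be coprime integers, and set
\[
q\coloneqq q_1+q_2,\qquad \eps\coloneqq q\theta_2,\qquad
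\tau\coloneqq\frac{q_1q_2(t_2-t_1)}{q_1t_1+q_2t_2}.
\]
On $I\coloneqq\{-q_2,\dots,q_1-1\}$ define $\rho(k)\coloneqq k-q_2$ for
$k\ge0$ and $\rho(k)\coloneqq k+q_1$ for $k<0$. This is addition of $q_1$
modulo $q$, so it is a cyclic permutation. As the branches are contractions,
there are unique points $c_k$, $k\in I$, with
\begin{equation}\label{eq:cycle}
c_{\rho(k)}=T_1c_k\quad(k\ge0),\qquad c_{\rho(k)}=T_2c_k\quad(k<0).
\end{equation}
To see whether these branches are admissible, we need to locate the points.

\begin{proposition}\label{prop:cycle}
Suppose that $\tau\le1$ and that $\eps$ is small. Then:
\begin{enumerate}
\item[(a)] every difference $c_k-c_{k-1}$ is non-zero and has argument
$\pi/2+O(\eps)$;
\item[(b)] for some $G>0$, the numbers $d_+\coloneqq\ell(c_0)$ and
$d_-\coloneqq-\ell(c_{-1})$ satisfy
\[
d_+=G\big(1-\tau+O(\eps^2)\big),\qquad d_-=G\big(1+\tau+O(\eps^2)\big);
\]
\item[(c)] $\ell_2(c_k)>\ell_1(c_k)$ for all $k\in I$.
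\end{enumerate}
\end{proposition}

The proof is given in Appendix~\ref{app:cycle}.

\begin{theorem}\label{thm:cycles}
There is an absolute constant $C_0$ such that, if $\tau+C_0\eps^2\le1$, then
$\{c_k\colon k\in I\}$ is an attracting periodic orbit of minimal period $q$,
with $q_1$ points in $D_1$ and $q_2$ points in $D_2$.
\end{theorem}

\begin{proof}
For $C_0$ large, Proposition~\ref{prop:cycle} applies and gives $d_\pm>0$.
By~(a), $\ell(c_k)$ is strictly increasing in $k$. So the points are distinct,
and $\ell(c_k)$ is positive for $k\ge0$ and negative for $k<0$. By~(c)
and~\eqref{eq:rule}, $c_k\in D_1$ for $k\ge0$ and $c_k\in D_2$ for $k<0$.
\end{proof}

Most of our results concern the angles
\begin{equation}\label{eq:H}
0<\theta\le\theta_*,\qquad 0\le\eta\le\theta^2/2,\tag{H}
\end{equation}
where $\theta_*$ is a small absolute constant, chosen after all other
constants. Under~\eqref{eq:H},
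\begin{equation}\label{eq:tau}
t_2/t_1-1\le1.1\,\eta/\theta\le0.55\,\theta,\qquad
\tau\le\min\{q_1,q_2\}\,(t_2/t_1-1).
\end{equation}
Put $R_*\coloneqq\theta/(2\eta)\in[1/\theta,\infty]$. By~\eqref{eq:ell} we
have $\ell_2-\ell_1\ge\sin\theta-\eta|z|$. Thus under~\eqref{eq:H} the
rule~\eqref{eq:rule} is valid for $|z|\le R_*+1$.

\begin{corollary}\label{cor:count}
There are absolute constants $c,c'>0$ with the following properties.
\begin{enumerate}
\item[(a)] For any $0<\theta_1\le\theta_2<\pi/2$ there are attracting periodic
orbits of all minimal periods $q$ with
$2\le q\le c\sqrt{\theta_1/\theta_2^3}$.
\item[(b)] Under~\eqref{eq:H}, the orbit of Theorem~\ref{thm:cycles} exists
for every coprime pair with $q\le c/\theta$. In particular there are at least
$c'\theta^{-2}$ attracting periodic orbits.
\end{enumerate}
\end{corollary}

\begin{proof}
For~(a) take $q_1=1$. The bounds on $q$ force $\theta_2\le c$. Hence
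$\tau\le1-t_1/t_2\le1-\theta_1/(2\theta_2)$, while
$\eps^2\le c^2\theta_1/\theta_2$. For~(b), estimate~\eqref{eq:tau} gives
$\tau\le c$, and $\eps\le2c$. In both cases Theorem~\ref{thm:cycles} applies
if $c$ is small. Different pairs give different orbits, and the number of
coprime pairs with $q\le X$ is asymptotic to $3X^2/\pi^2$.
\end{proof}

\subsection{Turning Periodic Orbits into Barriers}

We assume~\eqref{eq:H} in this subsection. The motion along the segment is
described by a thin strip $\Sigma$ and a square $\Omega$,
\[
\Sigma\coloneqq\big\{z\colon|z|\le1,\
\ell(T_2^{-1}z)\le0\le\ell(T_1^{-1}z)\big\},\qquad
\Omega\coloneqq\big\{z\colon|x|+|y|<\tfrac12\big\}.
\]
Note that $\ell$, $\ell\circ T_1^{-1}$ and $\ell\circ T_2^{-1}$ increase
strictly along every vector that points upward.

\begin{lemma}\label{lem:strip}
We have $|y|\le\theta$ on $\Sigma$. Moreover, for every solution:
\begin{enumerate}
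\item[(a)] if $z_n\in\Omega$ and $j_{n-1}\ne j_n$, then $z_n\in\Sigma$;
\item[(b)] if $z_n\in\Sigma\cap\Omega$, then $z_{n+1}\in\Sigma$ and
$|x_{n+1}-x_n|\le1.1\,\theta^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $z\in\Sigma$ and $z'=T_1^{-1}z$, so that $|z'|\le2$ and $\ell(z')\ge0$.
By~\eqref{eq:ell},
$2\ell_1(z')\ge-(\ell_2-\ell_1)(z')\ge-\theta_2-2\eta\ge-2\theta$. Hence
$y\ge-\theta$ by~\eqref{eq:real}. The same argument with $T_2^{-1}z$ gives
$y\le\theta$.

For $z\in\Omega$, both $z-p_1$ and $p_2-z$ have argument in $]-\pi/4,\pi/4[$.
So the four vectors
\begin{align*}
T_1^{-1}z-z&=it_1(z-p_1), & z-T_1z&=it_1\lambda_1(z-p_1),\\
z-T_2^{-1}z&=it_2(p_2-z), & T_2z-z&=it_2\lambda_2(p_2-z)
\end{align*}
point upward. In~(a), if $j_{n-1}=1$, then
$\ell(T_1^{-1}z_n)=\ell(z_{n-1})\ge0$ and
$\ell(T_2^{-1}z_n)<\ell(z_n)\le0$. In~(b), if $j_n=1$, then
$\ell(T_1^{-1}z_{n+1})=\ell(z_n)\ge0$ and
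$\ell(T_2^{-1}z_{n+1})<\ell(T_2^{-1}z_n)\le0$, and clearly $|z_{n+1}|\le1$.
The cases with the branches interchanged use the other two vectors. Finally,
$|x_{n+1}-x_n|\le t_2\theta$ by~\eqref{eq:real}.
\end{proof}

Let $\kappa\in{]0,1/2]}$ be a small absolute constant, to be fixed in the next
proof, and put $Q\coloneqq\lfloor\kappa/\sqrt\theta\rfloor$. We consider
coprime pairs with
\begin{equation}\label{eq:B}
q\le Q,\qquad \min\{q_1,q_2\}\,\eta\le\theta^2/2 .
\end{equation}
To such a pair and a solution we attach an integer walk $(k_n)$, defined up to
an additive constant by
\[
k_{n+1}=k_n-q_2\ \text{ if }j_n=1,\qquad k_{n+1}=k_n+q_1\ \text{ if }j_n=2 .
\]
The key fact is that inside the strip this walk cannot make a round trip of
size $q$.

\begin{lemma}\label{lem:walk}
Assume~\eqref{eq:H} and~\eqref{eq:B}. If $z_n\in\Sigma\cap\Omega$ for
$a\le n\le b$, then for all these $n$,
\[
\min\{k_a,k_b\}-q<k_n<\max\{k_a,k_b\}+q .
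\]
\end{lemma}

\begin{proof}
By~\eqref{eq:tau} and~\eqref{eq:B} we have $\tau\le0.55\,\theta$ and
$\eps^2\le2\kappa^2\theta$. In view of Proposition~\ref{prop:cycle}, we can
fix $\kappa$ so small that $d_\pm>0$ and
\begin{equation}\label{eq:margins}
\big|\log(d_+/d_-)\big|\le1.2\,\theta,\qquad
(\cos\theta_2)^q\cos\eps\ge e^{-0.1\,\theta}.
\end{equation}
We prove the upper bound. The lower bound follows from the same argument after
the substitution $z\mapsto-z$, $k\mapsto-1-k$. This interchanges the roles of
the two lines and of $d_+$ and $d_-$, and all the estimates we use are
symmetric in them.

Suppose the upper bound fails, and let $m$ maximize $k_n$ on $[a,b]$. Replace
$a$ by the last time before $m$, and $b$ by the first time after $m$, at which
$k_n\le k_m-q$. Normalize the walk by $k_m=q_1-1$. Then
\[
k_n\in I\quad(a<n<b),\qquad k_a,k_b<-q_2 .
\]
From any $k\in I$, only the move to $\rho(k)$ stays in $I$. So for $a<n<b-1$
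the solution uses the branch prescribed for $c_{k_n}$ in~\eqref{eq:cycle}.
Hence the differences
\[
\zeta_n\coloneqq z_n-c_{k_n}\qquad(a<n<b)
\]
satisfy $\zeta_{n+1}=\lambda_{j_n}\zeta_n$ for $a<n<b-1$. Extend this sequence
backward by $\zeta_a\coloneqq\zeta_{a+1}/\lambda_1$ and
$\zeta_{a-1}\coloneqq\zeta_a/\lambda_2$, and put $u_n\coloneqq\Im(E\zeta_n)$.
For $a<n<b$ we have $u_n=\ell(z_n)-\ell(c_{k_n})$.

We claim that
\begin{equation}\label{eq:three}
u_{a-1}>d_-,\qquad u_{m-1}\le d_-,\qquad u_{b-1}\ge d_- .
\end{equation}
The last step leaves $I$ downward, so $j_{b-1}=1$ and $k_{b-1}<0$. Thus
$\ell(z_{b-1})\ge0$ and $\ell(c_{k_{b-1}})\le-d_-$, which is the third
inequality. Since $k_m-k_a\ge q>q_1$, we have $m-1>a$. Therefore $k_{m-1}=-1$
and $j_{m-1}=2$, which gives the second. For the first, note that $j_a=2$ and
that $k'\coloneqq k_a+q$ lies in $\{0,\dots,q_1-1\}$, with
$\rho(k')=k_{a+1}$. By~\eqref{eq:comm},
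\[
\zeta_{a-1}=T_2^{-1}T_1^{-1}T_2z_a-T_2^{-1}c_{k'}
=\big(T_1^{-1}z_a-t_1t_2\big)-T_2^{-1}c_{k'} .
\]
Now $\ell$ is strictly decreasing in $x$ and $z_a\in\Sigma$, so
$\ell(T_1^{-1}z_a-t_1t_2)>0$. By Proposition~\ref{prop:cycle}(a),
$\ell(T_2^{-1}c_{k'})\le\ell(T_2^{-1}c_{q_1-1})=\ell(c_{-1})=-d_-$. This
proves~\eqref{eq:three}.

The sequence $(u_n)$ is a damped oscillation, and~\eqref{eq:three} says that
it passes through a trough and then climbs back to $d_-$. We show that the
trough would have to be too deep. Write $E\zeta_n=-ir_ne^{-i\psi_n}$ with
$r_n>0$, so that $u_n=-r_n\cos\psi_n$. When $\zeta_{n+1}=\lambda_j\zeta_n$ we
take $\psi_{n+1}=\psi_n+\theta_j$, and then
\[
r_{n+1}=r_n\cos\theta_j\le r_ne^{-\theta\theta_j/2},\qquad
u_{n+1}-u_n=r_n\sin\theta_j\sin\psi_{n+1}.
\]
By~\eqref{eq:three}, the minimum of $u_n$ on $[a-1,b-1]$ is attained at some
$l$ with $a\le l\le b-2$. There $\sin\psi_l\le0\le\sin\psi_{l+1}$. After
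adding a common multiple of $2\pi$ to the angles we have
$\psi_l\le0\le\psi_{l+1}$. Since $u_{b-1}>0$, it follows that
$\psi_{b-1}>\pi/2$. If $\psi_{b-1}\ge3$, then
$u_{b-1}\le r_{b-1}\le r_le^{-3\theta/2}$. Otherwise
$u_{b-1}\le r_l|\cos3|\le r_le^{-3\theta/2}$, as $\theta$ is small. In either
case
\begin{equation}\label{eq:dminus}
d_-\le r_le^{-3\theta/2}.
\end{equation}

On the other hand, $q$ steps increase the angle by at most $\eps<\pi/2$, so
$l+q<b-1$. The values $k_{l+1},\dots,k_{l+q}$ therefore run through all of
$I$. Choose $n$ in this range with $k_n=0$. Then $j_n=1$, so $\ell(z_n)\ge0$.
Since $0\le\psi_n\le\eps$, estimate~\eqref{eq:margins} gives
\[
d_+\ge-u_n=r_n\cos\psi_n\ge r_le^{-0.1\,\theta}.
\]
With~\eqref{eq:dminus} we obtain $\log(d_+/d_-)\ge1.4\,\theta$, contrary
to~\eqref{eq:margins}.
\end{proof}

\begin{theorem}\label{thm:barrier}
Assume~\eqref{eq:H} and~\eqref{eq:B}, and let $\xi\coloneqq q_2/q-1/2$. While
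a solution stays in $\Sigma\cap\Omega$, it cannot pass from $x\ge\xi+6\theta$
to $x\le\xi-6\theta$, or in the opposite direction.
\end{theorem}

\begin{proof}
For either branch, $(k_{n+1}-k_n)/q=p_{j_n}-\xi$. So~\eqref{eq:real} yields
\[
\frac{k_{n+1}-k_n}{q}-(x_{n+1}-\xi)
=\frac{y_{n+1}-y_n}{t_1}-\Big(\frac{t_{j_n}}{t_1}-1\Big)(p_{j_n}-x_{n+1}).
\]
Sum over $M\coloneqq\lceil1/\theta\rceil$ steps spent in $\Sigma\cap\Omega$.
By~\eqref{eq:tau} and Lemma~\ref{lem:strip},
\begin{equation}\label{eq:sum}
\Big|\frac{k_{n+M}-k_n}{q}-\sum_{m=n+1}^{n+M}(x_m-\xi)\Big|\le2+M\theta .
\end{equation}
In $M$ such steps, $x$ changes by at most $2\theta$.

Suppose that the solution lies in $\Sigma\cap\Omega$ at the times
$a\le n\le b$, with $x_a\ge\xi+6\theta$ and $x_b\le\xi-6\theta$. Then
$b-a>2M$. We have $x_n-\xi\ge4\theta$ during the first $M$ steps and
$x_n-\xi\le-4\theta$ during the last $M$. As $3M\theta-2\ge1$,
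estimate~\eqref{eq:sum} gives $k_{a+M}\ge k_a+q$ and $k_{b-M}\ge k_b+q$. This
contradicts the upper bound in Lemma~\ref{lem:walk}. A passage in the opposite
direction contradicts the lower bound.
\end{proof}

We call the numbers $\xi$ in Theorem~\ref{thm:barrier} \emph{barriers}. They
trap every solution that visits
\[
\Sigma_0\coloneqq\big\{z\in\Sigma\colon|x|\le\tfrac12-\tfrac2Q\big\}.
\]

\begin{corollary}\label{cor:trap}
Assume~\eqref{eq:H}. If $z_a\in\Sigma_0$, then $z_n\in\Sigma$ and
$|x_n|\le\frac12-\sqrt\theta$ for all $n\ge a$. If in addition
$\eta\le\theta^{5/2}$, then $|x_n-x_a|\le1/Q+12\theta$ for all $n\ge a$.
\end{corollary}

\begin{proof}
Let $\xi_\pm$ be barriers with $\xi_-+6\theta\le x_a\le\xi_+-6\theta$. We
claim that $\xi_--6\theta<x_n<\xi_++6\theta$ for all $n\ge a$. Every barrier
satisfies $|\xi|\le1/2-1/Q\le1/2-2\sqrt\theta$. So by Lemma~\ref{lem:strip}
the solution stays in $\Sigma\cap\Omega$ up to and including the first time at
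which the claim fails. Theorem~\ref{thm:barrier} shows that there is no such
time.

The pairs $(1,Q-1)$ and $(Q-1,1)$ satisfy~\eqref{eq:B}. They give the barriers
$\pm(1/2-1/Q)$ and hence the first assertion. If $\eta\le\theta^{5/2}$, then
every coprime pair with $q\le Q$ satisfies~\eqref{eq:B}. All the numbers
$m/Q-1/2$ with $0<m<Q$ are then barriers, and the second assertion follows by
choosing $\xi_\pm$ among them as close to $x_a$ as allowed.
\end{proof}

\subsection{The Success Rate}

It remains to see which solutions miss $\Sigma_0$. Branch $j$ moves points
along logarithmic spirals about $p_j$, and we label these spirals as follows.
Let
\[
w_1(z)\coloneqq z+\tfrac12,\qquad w_2(z)\coloneqq\tfrac12-z,\qquad
\mu_j\coloneqq-\frac{\log\cos\theta_j}{\theta_j},
\]
and, with $\arg w\in[-\pi/2,3\pi/2[$ and $F_j(0)\coloneqq0$, put
\[
F_j(w)\coloneqq|w|e^{-\mu_j\arg w},\qquad L_j(z)\coloneqq F_j(w_j(z)).
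\]
Under~\eqref{eq:H} we have $\theta/2\le\mu_j\le\theta$,
$\mu_2-\mu_1=O(\eta)$, and $L_j(z)=|z-p_j|(1+O(\theta))$.

For each $j\in\{1,2\}$ we define two sequences, whose dependence on $j$ we
suppress. Let $\mu^{(k)}$ be $\mu_j$ for even $k$ and $\mu_{3-j}$ for odd $k$,
and set
\[
\sigma_0\coloneqq1,\qquad \sigma_k\coloneqq e^{\pi\mu^{(k)}}\sigma_{k-1},
\qquad \beta_k\coloneqq\sum_{0\le m<k}\sigma_m .
\]
Summing $\theta\sigma_m\le\sigma_{m+1}-\sigma_m\le4\theta\sigma_m$ gives
\begin{equation}\label{eq:sigma}
1+\theta\beta_k\le\sigma_k\le1+4\theta\beta_k .
\end{equation}

\begin{proposition}\label{prop:radii}
Assume~\eqref{eq:H}. If a solution with $|z_0|\le R_*$ and $j_0=j$ never
visits $\Sigma_0$, then
\[
L_j(z_0)=\beta_k+O\big(\sqrt\theta\,\sigma_k\big)\qquad\text{for some }k\ge0 .
\]
\end{proposition}

This is proved in Appendix~\ref{app:radii}. We come to the main result.

\begin{theorem}\label{thm:main}
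There are absolute constants $\theta_*,C>0$ such that the following holds
whenever $0<\theta_1\le\theta_*$ and
$\theta_1\le\theta_2\le\theta_1+\theta_1^2/2$.
\begin{enumerate}
\item[(i)] We have $s(R)\le C\sqrt{\theta_1}$ for all $R\ge1$ with
$2R(\theta_2-\theta_1)\le\theta_1$. This includes all $R\in[1,1/\theta_1]$.
\item[(ii)] If $\theta_1=\pi/N$ and $\theta_2=\pi/N+\pi/N^4$ for an integer
$N$, then $s(R)\le C\sqrt{\theta_1}$ for all $R\ge1$.
\item[(iii)] We have $s(1)\ge\theta_1/C$.
\end{enumerate}
In particular, the infimum of $\sup_{R\ge1}s(R)$ over all angles
$0<\theta_1<\theta_2<\pi/2$ is zero.
\end{theorem}

\begin{proof}
Let $1\le R\le R_*$, and let $z_0\in W$ with $|z_0|\le R$. By
Corollary~\ref{cor:trap}, a convergent solution never visits $\Sigma_0$. So
Proposition~\ref{prop:radii} applies for some $j$ and $k$. Since
$L_j(z_0)\le2R$, estimate~\eqref{eq:sigma} forces $\beta_k\le3R$. The sum of
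$\sigma_k$ over all such $k$ is at most $3R+1+12\theta R\le5R$. Thus
$L_j(z_0)$ lies in a fixed set of length $O(\sqrt\theta R)$. On each ray from
$p_j$, the function $L_j$ equals $|z-p_j|$ times a constant in $[1/2,2]$.
Integrating in polar coordinates about $p_j$, for $j=1,2$, bounds the area of
these $z_0$ by $O(\sqrt\theta R^2)$. This proves~(i).

Part~(ii) extends this estimate to $R>R_*$. It is proved in
Appendix~\ref{app:far}.

For~(iii), let $U$ be the open disc of radius $\theta/5$ about $p_2$. As
$\ell(p_2)=-\sin\theta$ and $|E|\le2$, we have $U\subseteq D_2$, and hence
$U\subseteq W$. For $1\le m\le1/\theta$, the disc $T_1^{-m}U$ has center
$p_1+\lambda_1^{-m}$ and radius between $\theta/5$ and $\theta/4$. At the
center,
\[
\ell=\sin\theta_2+\Im(E\lambda_1^{-m})\ge\sin\theta_2-O(\eta),
\]
because $m\theta-\bar\theta\in[-\eta/2,1]$. So all these discs lie in $D_1$,
and therefore in $W$. Their centers are at least $\sin\theta$ apart and have
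modulus at most $|e^{i}-1/2|+O(\theta)<0.9$. The discs are thus disjoint
subsets of the unit disc, and $s(1)\ge\lfloor1/\theta\rfloor\theta^2/25$.
\end{proof}

When the angles are still closer, we can say where a solution ends up.

\begin{corollary}\label{cor:where}
Fix $z_0$ with $\Im z_0>0$ and $r\coloneqq|z_0-p_1|\notin\Z$. If $\theta$ is
small enough, depending on $z_0$, and $0\le\eta\le\theta^{5/2}$, then every
solution from $z_0$ satisfies
\[
\limsup_{n\to\infty}\big|z_n-p_1-d(r,2\Z)\big|=O(\sqrt\theta).
\]
\end{corollary}

The proof is at the end of Appendix~\ref{app:radii}.

\begin{remark}
Passing to shadow sequences does not rescue a trapped solution. The points
$P_Bz_n$ and $P_{A_{j_n}}z_n$ have real parts $x_n$ and $x_{n+1}$, so by
Corollary~\ref{cor:trap} they stay at distance at least $\sqrt\theta$ from
$A\cap B$. Reversing the order of the reflections does not help either. We
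have $T_{B,A}=R_BT_{A,B}R_B$ (cf.~\cite{BM16}), and $R_B$ is complex
conjugation, so the success rate is unchanged.
\end{remark}

\section{Perspectives and Open Problems}\label{sec:open}

Under~\eqref{eq:H}, Theorem~\ref{thm:main} places $s(1)$ between constant
multiples of $\theta$ and $\sqrt\theta$. We do not know its true order. The
square root comes from Lemma~\ref{lem:walk}, where the damping over half a
turn, of order $\theta$, has to exceed errors of order $(q\theta)^2$. We have
also made no attempt to compute $\theta_*$ and $C$.

A second question is how far the hypotheses can be relaxed. By
Corollary~\ref{cor:count}(a), the number of attractors tends to infinity as
the angles tend to zero with any fixed ratio. Does the success rate tend to
zero whenever the angles tend to zero with ratio tending to $1$? Does
Theorem~\ref{thm:main}(ii) hold for all angles in~\eqref{eq:H}? Our proof for
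large radii uses that the angles are rational multiples of $\pi$.

Finally, we have not determined the limit sets of the trapped solutions. It is
open whether three lines can have an aperiodic attractor, or infinitely many
attracting periodic orbits for a single pair of angles.

\section{Conclusions}\label{sec:concl}

For a line and a union of two lines, some condition on the angles is needed
even for very weak forms of global convergence. At small and nearly equal
angles the Douglas--Rachford iteration has arbitrarily many attracting
periodic orbits, and it succeeds from an arbitrarily small share of the
starting points. This happens although the problem is feasible, both
intersections are transversal, and both branches of the operator are strict
contractions.

\appendix

\section{Proof of Proposition~\ref{prop:cycle}}\label{app:cycle}

\subsubsection*{Establishing (a)}
For $k\in I\setminus\{-q_2\}$ put $g_k\coloneqq c_k-c_{k-1}$. These indices
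are exactly the numbers $\rho^m(0)$ with $2\le m\le q$. If $k\ne0$, then $c_k$
and $c_{k-1}$ use the same branch $j$, so $g_{\rho(k)}=\lambda_jg_k$.
By~\eqref{eq:comm},
\[
g_{\rho^2(0)}=T_2T_1c_0-T_1T_2c_{-1}=\lambda_1\lambda_2(g_0-t_1t_2).
\]
Let $\Lambda_m$ be the product of the multipliers $\lambda_j$ in the first $m$
steps from $c_0$. Then $g_{\rho^m(0)}=\Lambda_m(g_0-t_1t_2)$ for
$2\le m\le q$. The case $m=q$ determines $g_0$, and we obtain
\begin{equation}\label{eq:gaps}
g_{\rho^m(0)}=-\frac{t_1t_2\,\Lambda_m}{1-\Lambda_q}\qquad(2\le m\le q).
\end{equation}

Write $\Lambda_q=e^{-\gamma-i\alpha}$, where
$\alpha=q_1\theta_1+q_2\theta_2\le\eps$ and $0<\gamma\le\alpha\theta_2$. From
\[
1-\Lambda_q=2e^{-(\gamma+i\alpha)/2}
\big(\sinh\tfrac\gamma2\cos\tfrac\alpha2+i\cosh\tfrac\gamma2\sin\tfrac\alpha2\big)
\]
we get $\arg(1-\Lambda_q)=\pi/2-\alpha/2+O(\theta_2)$. If $m_1$ of the first
$m$ steps use branch~1, then $mq_1-m_1q=\rho^m(0)\in I$, so
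$|m_1-mq_1/q|<1$. Hence $\arg\Lambda_m=-m\alpha/q+O(\theta_2)$. Also
$e^{-\gamma}\le|\Lambda_m|\le1$. With $G\coloneqq t_1t_2/|1-\Lambda_q|$,
formula~\eqref{eq:gaps} now gives
\begin{equation}\label{eq:polar}
\arg g_{\rho^m(0)}=\frac\pi2+\Big(\frac12-\frac mq\Big)\alpha+O(\theta_2),
\qquad G(1-\eps\theta_2)\le|g_{\rho^m(0)}|\le G .
\end{equation}
This proves~(a).\qede

\subsubsection*{Establishing (b)}
All the angles $(1/2-m/q)\alpha$ are $O(\eps)$, and $\theta_2\le\eps$.
So~\eqref{eq:polar} implies
\begin{equation}\label{eq:img}
\Im g_{\rho^m(0)}
=G\Big(\cos\big((\tfrac12-\tfrac mq)\alpha\big)+O(\eps\theta_2)\Big)
=G\big(1+O(\eps^2)\big).
\end{equation}
Let $h_k\coloneqq\Im c_k$, and let $\bar h$ be the mean of these numbers.

We first show that the heights $h_k$ are nearly symmetric about their mean.
Let $k^*\coloneqq q_1-q_2-1-k$, which reverses the order of $I$. If
$k=\rho^m(0)$ with $2\le m\le q$, then $k^*+1\equiv(2-m)q_1$ modulo $q$, so
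$k^*+1=\rho^{q+2-m}(0)$. Replacing $m$ by $q+2-m$ changes the sign of the
angle in~\eqref{eq:img}, up to an error $2\alpha/q\le2\theta_2$. Therefore
\[
(h_k+h_{k^*})-(h_{k-1}+h_{(k-1)^*})=\Im g_k-\Im g_{k^*+1}=O(G\eps\theta_2).
\]
Adding at most $q$ such differences shows that every sum $h_k+h_{k^*}$ equals
$h_{-q_2}+h_{q_1-1}+O(G\eps^2)$. Averaging over $k$, we get
\begin{equation}\label{eq:ends}
h_{-q_2}+h_{q_1-1}=2\bar h+O(G\eps^2).
\end{equation}

Next we compute $\bar h$. The points with the lowest $q_1$ indices are
produced by branch~1, and the other $q_2$ points by branch~2. Let $H_1$ and
$H_2$ be the mean heights of these two groups. Their mean indices differ by
$q/2$, so~\eqref{eq:img} gives $H_2-H_1=\frac q2G(1+O(\eps^2))$. Summing the
first identity in~\eqref{eq:real} around the cycle gives
$q_1t_1H_1+q_2t_2H_2=0$. Consequently $H_1<0<H_2$, and
\begin{equation}\label{eq:mean}
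\bar h=\frac{q_1H_1+q_2H_2}{q}=-\frac\tau q(H_2-H_1)
=-\frac G2\big(\tau+O(\eps^2)\big).
\end{equation}

Since the heights take both signs, $|h_k|\le qG$ for all $k$. The last
identity in~\eqref{eq:real} gives
\begin{equation}\label{eq:lends}
\ell_1(c_0)=\frac{h_{-q_2}}{\cos\theta_1}<0,\qquad
\ell_2(c_{-1})=\frac{h_{q_1-1}}{\cos\theta_2}>0 .
\end{equation}
Dropping the cosines costs $O(qG\theta_2^2)=O(G\eps^2)$. So
by~\eqref{eq:ends} and~\eqref{eq:mean},
\[
S\coloneqq\ell_1(c_0)+\ell_2(c_{-1})=-G\big(\tau+O(\eps^2)\big).
\]
Finally, $\ell(c_0)=S+\Im(e^{-i\theta_2}g_0)$ and
$\ell(c_{-1})=S-\Im(e^{-i\theta_1}g_0)$. Both imaginary parts equal
$G(1+O(\eps^2))$ by~\eqref{eq:polar}, and~(b) follows.\qede

\subsubsection*{Establishing (c)}
By~\eqref{eq:lends} and~\eqref{eq:img},
\[
(\ell_2-\ell_1)(c_0)\ge h_{q_1-1}-h_{-q_2}+\Im(e^{-i\theta_2}g_0)\ge qG/2 .
\]
The function $\ell_2-\ell_1$ has Lipschitz constant at most $\eta<1/2$, and
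$|c_k-c_0|\le qG$. So it is positive at every $c_k$.\qede

\section{Proofs of Proposition~\ref{prop:radii} and
Corollary~\ref{cor:where}}\label{app:radii}

We first follow a solution from one change of branch to the next. Put
$K\coloneqq3/\kappa\ge6$.

\begin{lemma}\label{lem:leg}
Assume~\eqref{eq:H}. Let $j\coloneqq j_a$ and $j'\coloneqq3-j$, and suppose
that $|z_a-p_j|\le R_*+1/2$ and $L\coloneqq L_j(z_a)\ge K\sqrt\theta$. Then
there is a first time $b>a$ with $j_b=j'$, and the following hold.
\begin{enumerate}
\item[(a)] If $L\le1-K\sqrt\theta$, then $w_j(z_b)=L+O(\theta)$ and
$z_b\in\Sigma_0$.
\item[(b)] If $L\ge1+K\sqrt\theta$, then $|z_b-p_{j'}|\le|z_a-p_j|$ and
\[
L=1+e^{\pi\mu_{j'}}L_{j'}(z_b)+
\begin{cases}O(\theta)&\text{if }L\le3,\\ O(\theta^2)&\text{if }L>3.\end{cases}
\]
\end{enumerate}
\end{lemma}

\begin{proof}
While branch $j$ is used, $w=w_j(z_n)$ is multiplied by $\lambda_j$ at each
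step. In particular $|z_n|\le R_*+1$, so~\eqref{eq:rule} applies. As
$\ell(p_1)=\sin\theta_2$ and $\ell(p_2)=-\sin\theta_1$, branch $j$ is
admissible exactly when
\begin{equation}\label{eq:half}
\Im(Ew)\ge-\sin\theta_{j'},
\end{equation}
and branch $j'$ exactly when the reverse weak inequality holds. During the
first $5/\theta$ steps with branch $j$ we have $|w|\ge\sqrt\theta$,
so~\eqref{eq:half} forces $\arg w\in[-0.1,\pi+0.1]$. Each of these steps
lowers $\arg w$ by $\theta_j$ and preserves $F_j(w)$. Hence $b$ exists,
$b-a\le4/\theta$, and $L_j(z_b)=L$.

From now on let $w\coloneqq w_j(z_b)$, so that $w_{j'}(z_b)=1-w$. The
preceding value $(1+it_j)w$ satisfies~\eqref{eq:half}. Therefore
\[
\Im(Ew)\le-\sin\theta_{j'}\le\Im(Ew)+t_j\Re(Ew).
\]
This gives $\Re(Ew)\ge0$ and $\Im(Ew)=O(\theta+\theta|w|)$, whence
\[
\arg w=O(\theta+\theta/|w|).
\]
If $L\le3$, it follows that $w=L+O(\theta)$.

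In case~(a) we thus have $y_b=O(\theta)$ and
$|x_b|\le1/2-K\sqrt\theta+O(\theta)\le1/2-2/Q$. So $z_b\in\Omega$, and
Lemma~\ref{lem:strip}(a) gives $z_b\in\Sigma_0$.

In case~(b) we have $\Re w>1/2$, so $|1-w|\le|w|\le|z_a-p_j|$. For $L\le3$ the
formula follows from $w=L+O(\theta)$. Let $L>3$. On the segment from $w-1$ to
$w$ the argument $\psi$ is $O(\theta)$, so there the derivative of $F_{j'}$ in
the real direction is
\[
e^{-\mu_{j'}\psi}(\cos\psi+\mu_{j'}\sin\psi)=1+O(\theta^2).
\]
Since $\arg(1-w)=\pi+\arg(w-1)$, we obtain
\[
e^{\pi\mu_{j'}}L_{j'}(z_b)=F_{j'}(w-1)=F_{j'}(w)-1+O(\theta^2).
\]
Finally $F_{j'}(w)-F_j(w)=O(|w|\eta\theta)=O(\theta^2)$, because
$|w|\le R_*+1/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:radii}]
Start with $L^{(0)}\coloneqq L_j(z_0)$. As long as $L^{(m)}\ge1+K\sqrt\theta$,
Lemma~\ref{lem:leg}(b) applies, and we let $L^{(m+1)}$ be the resulting value
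$L_{j'}(z_b)$. Each application lowers the value by at least $1/2$. So the
process stops at some $k$ with $L^{(k)}<1+K\sqrt\theta$, and at most five of
the applications have $L^{(m)}\le3$. Composing the formulas and
using~\eqref{eq:sigma}, we find
\[
L^{(0)}=\beta_k+\sigma_kL^{(k)}+O(\theta^2\beta_k+\theta\sigma_k)
=\beta_k+\sigma_k\big(L^{(k)}+O(\theta)\big).
\]
The solution never visits $\Sigma_0$. By Lemma~\ref{lem:leg}(a), $L^{(k)}$
must therefore be within $K\sqrt\theta$ of $0$ or of $1$. In the first case
the assertion holds with $k$, and in the second with $k+1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:where}]
In this proof the constants in $O(\theta)$ may depend on $z_0$. For $\theta$
small enough, \eqref{eq:H} holds, $|z_0|\le R_*$, and $j_0=1$. Let
$k\coloneqq\lfloor r\rfloor$. Lemma~\ref{lem:leg}(b) gives
$L^{(m)}=r-m+O(\theta)$ for $m\le k$. By Lemma~\ref{lem:leg}(a), the solution
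then reaches a point $z_b\in\Sigma_0$ with $w_j(z_b)=r-k+O(\theta)$, where
$j=1$ for even $k$ and $j=2$ for odd $k$. In both cases
$z_b=p_1+d(r,2\Z)+O(\theta)$. The error is at most $\sqrt\theta$ once $\theta$
is small enough, and Corollary~\ref{cor:trap} completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}(ii)}\label{app:far}

Here $\eta=\theta^4/\pi^3$ and $R_*=\pi^3\theta^{-3}/2$. By part~(i) we may
assume $R>R_*$. Put $R_0\coloneqq\theta^{-5/2}$ and
$\delta\coloneqq\pi/(2N^4)$. Discarding a fraction $O(\theta)$ of the disc, we
consider only starting points with
\begin{equation}\label{eq:generic}
\sqrt\theta R\le|z_0|\le R,\qquad d(\arg z_0,\delta\Z)\ge\theta\delta .
\end{equation}
These satisfy $|z_0|>R_0$. Take a convergent solution from such a point, and
let $\Pi_m\coloneqq\lambda_{j_0}\cdots\lambda_{j_{m-1}}$. Since
$|T_jz-\lambda_jz|\le\theta$,
\begin{equation}\label{eq:linear}
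|z_m-\Pi_mz_0|\le\frac{\theta}{1-\cos\theta}\le\frac3\theta\qquad(m\ge0).
\end{equation}
So there is a first time $n$ with $|z_n|\le R_0$, and
$|z_n|=R_0(1+O(\theta))$.

We use the homomorphism
\[
\Xi\colon\C\setminus\{0\}\to\R/2\pi\mu_1\Z,\qquad
\Xi(z)\coloneqq\log|z|-\mu_1\arg z .
\]
It satisfies $\Xi(\lambda_1)=0$ and
$\Xi(\lambda_2)=(\mu_1-\mu_2)\theta_2=O(\theta^5)$.

\subsubsection*{The position at time $n$}
Apply Proposition~\ref{prop:radii} to the solution starting at $z_n$, with
$j=j_n$. As $L_j(z_n)=R_0(1+O(\theta))$, estimate~\eqref{eq:sigma} gives
\[
\beta_k=R_0(1+O(\theta)),\qquad \log L_j(z_n)=\log\beta_k+O(\theta^{3/2}).
\]
Since $\beta_{k+1}\ge(1+\theta)\beta_k$, only $O(1)$ pairs $(j,k)$ are
possible. Moreover $w_j(z_n)=\pm z_n(1+O(1/R_0))$, so modulo $2\pi\mu_1$ we
have $\log L_j(z_n)=\Xi(\pm z_n)+O(1/R_0+\eta)$. By~\eqref{eq:linear},
$\Xi(z_n)=\Xi(\Pi_nz_0)+O(\theta^{3/2})$. Hence there is a set $J$ of $O(1)$
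points, depending only on $N$, such that
\begin{equation}\label{eq:J}
d\big(\Xi(z_0)+\Xi(\Pi_n),J\big)=O(\theta^{3/2}).
\end{equation}

\subsubsection*{The branches before time $n$}
The angles $\theta_1$, $\theta_2$, $\bar\theta$ and $\pi/2$ all lie in
$\delta\Z$. Suppose that $|\Pi_mz_0|\ge\theta^{-9}$. By~\eqref{eq:generic},
the real and imaginary parts of $e^{-i\bar\theta}\Pi_mz_0$ both have modulus
at least $\theta^{-9}\sin(\theta\delta)\ge\theta^{-4}/100$. By~\eqref{eq:ell}
and~\eqref{eq:linear}, the numbers $\ell(z_m)$ and $(\ell_1-\ell_2)(z_m)$ are
positive multiples of
\[
\Im(e^{-i\bar\theta}\Pi_mz_0)+O(\theta^{-1})\qquad\text{and}\qquad
\Re(e^{-i\bar\theta}\Pi_mz_0)+O(\theta^{-3}).
\]
Their signs, and hence $j_m$, are therefore determined by $\arg(\Pi_mz_0)$.

Let $m_0$ be the least $m\ge0$ with $|\Pi_m|\sqrt\theta R<\theta^{-9}$. By
induction, $m_0$ and $\Pi_{m_0}$ depend only on $\arg z_0$ and $R$. We have
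$|\Pi_mz_0|\ge\theta^{-9}$ for $m<m_0$, and $|\Pi_{m_0}z_0|\le\theta^{-10}$.
Each step multiplies $|\Pi_m|$ by at most $e^{-\theta^2/2}$.
So~\eqref{eq:linear} gives $m_0\le n\le m_0+\lceil\theta^{-3}\rceil$, and
\[
\Xi(\Pi_n)=\Xi(\Pi_{m_0})+O(\theta^2).
\]

\subsubsection*{The area}
Fix $\arg z_0$. By the last display and~\eqref{eq:J}, the number
$v=\log|z_0|$ lies, modulo $2\pi\mu_1$, in a fixed set of measure
$O(\theta^{3/2})$. The period $2\pi\mu_1$ is between $\pi\theta$ and
$2\pi\theta$. So this set fills a fraction $O(\sqrt\theta)$ of each period,
and $e^{2v}$ varies by a bounded factor over a period. The integral of
$e^{2v}$ over the possible values $v\le\log R$ is therefore
$O(\sqrt\theta R^2)$. Integrating over $\arg z_0$ gives
$s(R)=O(\sqrt\theta)$.\qed

\end{document}
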